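\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\EBC}{\mathrm{EBC}}
\newcommand{\pEBC}{\mathrm{pEBC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rung}{\mathrm{rung}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Capped}{\textsc{CappedRelease}}
\newcommand{\Refined}{\textsc{RefinedCounts}}
\newcommand{\Fast}{\textsc{FastCounts}}
\newcommand{\Ladder}{\textsc{LadderSum}}
\newcommand{\Rel}{\textsc{RelativeEBC}}

\begin{document}
\title{Assessing Centrality Privately with Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how accurately $k$ network providers can compute the egocentric betweenness centrality of a node when all their messages must be edge differentially private. The existing guarantee, due to Roohi, Rubinstein and Teague, covers one stage of a three-stage protocol and is quadratic in the number $n$ of nodes in the whole graph. Under the same pure privacy requirement, we give a two-round protocol with an end-to-end guarantee on every graph. Its output is correct to within a factor $k\cdot\mathrm{poly}(\log n/\epsilon)$ and an additive $O(d/\epsilon+\epsilon^{-3}\log n)$, where $d$ is the degree of the node. Even a trusted curator must lose a factor $\Omega(1/\epsilon)$ to have additive error $o(d^2)$, and can never have additive error $o(d/\epsilon)$. Our main protocol is not computationally efficient. A polynomial-time variant has the same additive error and a factor $\sqrt d\cdot\mathrm{poly}(\log n/\epsilon)$, for any number of parties.
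\end{abstract}

\section{Introduction}

Egocentric betweenness centrality (EBC)~\cite{EB05} scores a node by the share of short paths between its neighbours that run through it. In a communication network those paths belong to several providers, none of whom may disclose who talks to whom. Roohi, Rubinstein and Teague~\cite{RRT20} showed how any number of providers can publish an estimate of EBC under edge differential privacy (DP). This paper asks how accurate such an estimate can be.

The utility theorem of~\cite{RRT20} bounds the error caused by the first stage of their protocol, a noisy release of the ego network. For a node of degree $d$ in a graph on $n$ nodes, their bound at confidence $1-\beta$ is
\begin{equation}\label{eq:old}
\frac12\Big(d+\frac2\epsilon\Big((n-1)\ln2+\ln\frac1\beta\Big)\Big)^2 .
\end{equation}
This grows with the whole graph, and it always exceeds $\binom d2$, the largest value that EBC can take. We keep their privacy model and contribute:
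\begin{enumerate}
\item A two-round protocol whose \emph{published output} satisfies, for $k$ parties and constant $\beta$,
\[
\EBC-\tau\le\pEBC\le O(k\epsilon^{-3}\log^{17}n)\cdot\EBC+\tau,
\qquad \tau=O\Big(\frac d\epsilon+\frac{\log n}{\epsilon^3}\Big).
\]
The full bound (Theorem~\ref{thm:utility}) adapts to the graph, and its factor can be close to one.
\item A polynomial-time variant with the same $\tau$ and a factor $\sqrt d\cdot\mathrm{poly}(\log n/\epsilon)$ that does not depend on $k$.
\item A pure-DP mechanism that releases all 2-path counts at once, a count $c$ having error $\sqrt c\cdot\mathrm{poly}(\log n/\epsilon)$ (Proposition~\ref{prop:release}). This is our main technical step.
\item Lower bounds showing that $\tau$ is optimal up to a constant for $d\ge\epsilon^{-2}\log n$, and that a worst-case bound without a multiplicative factor must be $\Omega(d^2)$ (Theorem~\ref{thm:lower}).
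\end{enumerate}

These results are asymptotic, and we report no experiments. The mechanism in item~3 samples from distributions of exponential size, and we do not know how to run it in polynomial time.

\section{Related Work}

Private EBC was introduced for two parties in~\cite{RRT19} and for many in~\cite{RRT20}. We know of no accuracy theorem for the problem besides~\eqref{eq:old}. He et al.~\cite{He25} estimate the number of common neighbours of a given pair under local edge privacy, whereas EBC involves all pairs together.

For \emph{linear} queries, Ghazi et al.~\cite{PREM} obtain small relative error with polylogarithmic additive error under approximate DP. Under pure DP, Fitzsimons~\cite{Fit26} obtains error growing as the square root of the database size, and Zou~\cite{Zou26} does so in polynomial time. These results do not give item~3. If a record is an edge, our path counts are cubic. If a record is an adjacency list, the universe is exponentially large and the errors are polynomial in $n$. Our tables are protected cell by cell, as in the per-attribute model of~\cite{GKMS}, whose bounds for marginals are additive.

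We borrow several ideas. Counting small random samples to bound the cost of private selection is due to Blum, Ligett and Roth~\cite{BLR13}, and Fitzsimons~\cite{Fit26} applies such sampling to the difference of two nearby databases. Scoring an answer by the distance to a database on which it is correct is the inverse sensitivity method~\cite{AD20}. We combine these with repeated halving of that distance and a recursion on the degree of the queries. Our last stage lets the ego's party sum noisy edges over its true neighbourhood, as Imola, Murakami and Chaudhuri~\cite{IMC21} do for triangles, and publishes the sum by the ladder mechanism of Zhang et al.~\cite{Zhang15}.

\section{Preliminaries}

\subsection{Egocentric Betweenness Centrality}

Let $A$ be the adjacency matrix of a simple undirected graph on an ordered set $V$ of $n\ge3$ nodes. Fix an ego node $a$ with neighbourhood $N_a$, and put $d=|N_a|$ and $V^-=V\setminus\{a\}$. For distinct $i,j\in V^-$, the number of 2-paths from $i$ to $j$ through $N_a$ is
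\[
c_{ij}=\sum_{v\in V^-\setminus\{i,j\}}A_{va}A_{vi}A_{vj}.
\]

\begin{definition}
Write $t_+=\max\{t,0\}$. The EBC of $a$~\cite{EB05} and its relaxation at scale $s\ge1$ are
\[
\EBC=\sum_{\{i,j\}\subseteq N_a}\frac{1-A_{ij}}{1+c_{ij}},\qquad
\EBC_s=\sum_{\{i,j\}\subseteq N_a}\frac{1-A_{ij}}{1+(c_{ij}-\sqrt{s\,c_{ij}})_+}.
\]
An \emph{$s$-underestimate} of $c\ge0$ is any number in $[(c-\sqrt{sc})_+,\,c]$.
\end{definition}

\begin{lemma}\label{lem:relax}
For $s\ge1$ we have $\EBC\le\EBC_s\le(1+s)\EBC$.
\end{lemma}

All proofs are in the Appendix.

\subsection{Differential Privacy on Graphs}

A mechanism is $\epsilon$-DP~\cite{DMNS06} if the probability of any set of outputs changes by a factor at most $e^\epsilon$ between neighbouring inputs. Graphs are neighbours if they differ in one edge~\cite{Hay09}. We use the Laplace mechanism, composition, post-processing and group privacy~\cite{DR14}, together with three further tools.

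The first is the principle behind the exponential mechanism~\cite{MT07}. If non-negative weights on the outputs change by a factor at most $e^\eta$ between neighbouring inputs, then sampling in proportion to them is $2\eta$-DP.

The second is randomised response~\cite{War65}. With budget $\eta$ it flips a bit with probability $1/(1+e^\eta)$, which is $\eta$-DP. The receiver rescales the result to an unbiased estimate with values $-1/(e^\eta-1)$ and $e^\eta/(e^\eta-1)$, both of magnitude at most $1+1/\eta$.

The third is needed only for our polynomial-time variant. Running times are in the computational model of~\cite{Zou26}, and we count real arithmetic and sampling from standard distributions at unit cost.

\begin{lemma}[{\cite[Theorem 2]{Zou26}}]\label{lem:zou}
Let $0<\epsilon\le1$ and $0<\beta<1/2$, and fix $p$ functions from a universe of size $n\ge2$ to $[0,1]$. On databases of $\bar d\ge1$ records there is a mechanism, $\epsilon$-DP under replacement of a record, that runs in time $\mathrm{poly}(n,p,\bar d)$ and, with probability at least $1-\beta$, estimates the sum of every function over the database to within $O\big(\sqrt{\bar d\ln(2n/\beta)\ln(2p)/\epsilon}\big)$.
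\end{lemma}

\section{Problem Statement}

\begin{problem}[Private Multi-Party EBC~\cite{RRT20}]
The set $V$ is publicly partitioned into non-empty sets $V_\alpha$, one for each of $k$ parties, and the ego lies in $V_{\alpha_1}$. Party $\alpha$ knows exactly the edges that meet $V_\alpha$. The parties must publish an estimate $\pEBC$ of $\EBC$ such that:
\begin{enumerate}
\item the messages of each party are $\epsilon$-DP in its edges, whatever the other parties do;
\item the published estimate is $\epsilon$-DP in the edges of the graph.
\end{enumerate}
\end{problem}

Accuracy is measured when everyone follows the protocol. Throughout, $0<\epsilon\le1$, the failure probability is $0<\beta\le1/2$, and $\ell=\ln(n/\beta)$.

\section{Multi-Party Private EBC}

A noisy copy of the ego network contains $\Omega(n)$ false members when $d\le n/2$, so we never release one. The parties instead release path counts and noisy adjacencies for \emph{all} pairs of nodes. Party $\alpha_1$, which knows $N_a$, then sums over the right pairs.

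\subsection{Private Release of Low-Width Queries}

A \emph{table} is a vector $x\in\{0,1\}^m$ whose $m$ cells are publicly partitioned into rows. Tables are neighbours if they differ in one cell. A query has \emph{width $w$} if it is a sum $q=\sum_v q_v$ over the rows, where $q_v$ takes values in $\{0,1\}$ and depends only on a specified set $S(q,v)$ of at most $w$ cells of row $v$. Changing one cell changes such a query by at most one.

We first suppose that a public cap $M_q$ on each answer is available. Put $\kappa_0=1$ and $\kappa_w=\kappa_{w-1}+w+3$, so that $\kappa_3=16$.

\begin{lemma}\label{lem:capped}
For each $w\ge0$ there is a constant $C_w\ge1$ with the following property. Take at most $p$ queries of width $w$ and caps $M_q\ge0$, and put
\[
\lambda=\ln(16mp/\beta),\qquad\Lambda=C_w\lambda^{\kappa_w}\epsilon^{-w}.
\]
There is a mechanism $\Capped_w$ with finite range that is $\epsilon$-DP on all tables. If $q(x)\le M_q$ for all $q$, then with probability at least $1-\beta$ its output $z$ satisfies $|z_q-q(x)|\le\sqrt{\Lambda M_q}$ for all $q$.
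\end{lemma}

The mechanism maintains a vector that is nearly correct for some unknown table $y$ within distance $r$ of $x$, and halves $r$ in each round. The correction $q(x)-q(y)$ involves only terms that read a cell on which the tables differ. It can be estimated from a sample of rows, and once the differing cells in those rows are guessed, the estimate has width $w-1$. A blind guess is rarely right, but it is right often enough for reweighting to halve the distance.

\paragraph{The mechanism.}
Queries of width $0$ are constants and are answered exactly. For $w\ge1$, answer $0$ to every query with $M_q<\Lambda$ and discard it. Call a table $y$ \emph{feasible} if $q(y)\le M_q$ for all remaining $q$. If no table is feasible, output zeros. Otherwise set
\begin{gather*}
T=\lfloor\log_2m\rfloor+1,\qquad \eta=\frac{\epsilon}{4T},\qquad \rho=\frac{\eta}{12\lambda},\qquad r_t=\max\{m2^{-t},1/\rho\},\\
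\Lambda'=C_{w-1}(2\lambda)^{\kappa_{w-1}}\eta^{1-w},\qquad \delta_q=7\sqrt{\Lambda'M_q/\rho}.
\end{gather*}
Let $\dist_t(x,z)$ be the least Hamming distance from $x$ to a feasible $y$ with $|q(y)-z_q|\le t\delta_q$ for all $q$, or $r_0+1$ if there is no such $y$. Let $z^0$ be the answer vector of a fixed feasible table.

For $t=0,\dots,T-1$, given $z^t$, let $\nu_x$ be the distribution of the vector $z$ produced by the following experiment.
\begin{enumerate}
\item Put each row in a set $R$ independently with probability $\rho$.
\item Choose a \emph{patch} $(D,g)$ uniformly among all pairs consisting of a set $D$ of at most $4\rho r_t$ cells and values $g\in\{0,1\}^D$.
\item Write $u[g]$ for the table $u$ with its cells in $D$ overwritten by $g$. Define
\[
q^+(u)=\sum_v q_v(u[g]),\qquad q^-(u)=\sum_v q_v(u[1-g]),
\]
both sums being over the rows $v\in R$ for which $S(q,v)$ meets $D$. These queries have width $w-1$.
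\item Run $\Capped_{w-1}$ on $x$ with the queries $q^\pm$, caps $2\rho M_q$, budget $\eta$ and failure probability $1/2$. From its answers $\hat q^\pm$ form
\[
z_q=z^t_q+(\hat q^+-\hat q^-)/\rho .
\]
\end{enumerate}
The mechanism draws $z^{t+1}$ from the reweighted distribution
\begin{equation}\label{eq:tilt}
\Pr(z^{t+1}=z)\ \propto\ \nu_x(z)\exp\big(-\eta\,\dist_{t+1}(x,z)\big),
\end{equation}
and finally outputs $z^T$.

\medskip
The answers from one run give better caps for the next. After $O(\log\log m)$ runs every cap is $O(q(x)+\Lambda)$, so no caps need to be supplied.

\begin{proposition}\label{prop:release}
For any $p$ queries of fixed width $w$, there is an $\epsilon$-DP mechanism that on every table $x$, with probability at least $1-\beta$, returns an $s_0$-underestimate of every $q(x)$, where $s_0=O\big(\epsilon^{-w}\ln^{\kappa_w+1}(16mp/\beta)\big)$.
\end{proposition}

\subsection{Private Path Counts}

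The table of party $\alpha$ has a row for each $v\in V_\alpha\setminus\{a\}$, with cells $A_{vu}$ for $u\ne v$. An edge occupies at most two cells over all the tables. The share $c^\alpha_{ij}$ of $c_{ij}$ with middle node in $V_\alpha$ is a query of width $3$ on this table. We give two ways to estimate the counts.

In \Refined, each party applies Proposition~\ref{prop:release} to its queries $c^\alpha_{ij}$, with budget $\epsilon/6$ and failure probability $\beta/(4k)$. (A party without rows uses zeros.) It sends the results to $\alpha_1$, which adds them over the parties to obtain $\underline c_{ij}$.

In \Fast, each party sends $\alpha_1$ its cells $A_{vu}$ with $u\ne a$ by randomised response with budget $\epsilon/6$, giving unbiased estimates $\tilde A_{vu}$. Put $f_{ij}(v)=\tilde A_{vi}\tilde A_{vj}$ for $v\notin\{a,i,j\}$, and $f_{ij}(v)=0$ otherwise. Party $\alpha_1$ computes
\[
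\bar d=\big\lceil d+\Lap(6/\epsilon)+(6/\epsilon)\ln(12/\beta)\big\rceil,\quad\text{clipped to }[1,n].
\]
It forms a database from the first $\bar d$ members of $N_a$, padded to size $\bar d$ with copies of $a$. It applies Lemma~\ref{lem:zou} to the $f_{ij}$, rescaled from $[-49/\epsilon^2,49/\epsilon^2]$ to $[0,1]$, with budget $\epsilon/6$ and failure probability $\beta/12$. Undoing the scaling gives estimates $\hat c_{ij}$. It sets $\underline c_{ij}=(\hat c_{ij}-\sigma)_+$, where $\sigma$ is a sufficiently large constant times $\epsilon^{-5/2}\ell\sqrt{\bar d}$.

\begin{lemma}\label{lem:counts}
Both procedures are $\epsilon/3$-DP in every edge. With probability at least $1-\beta/4$, every $\underline c_{ij}$ is an $s$-underestimate of $c_{ij}$, where for an absolute constant $C$
\begin{equation}\label{eq:s}
s=\begin{cases}
Ck\,\ell^{17}/\epsilon^3&\text{for }\Refined,\\
C\epsilon^{-5/2}\ell\sqrt{d+\ell/\epsilon}&\text{for }\Fast.
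\end{cases}
\end{equation}
\end{lemma}

\subsection{Private Sum over the Ego Network}

Suppose $\alpha_1$ holds numbers $Y_{ij}=Y_{ji}$ of magnitude at most $b=4/\epsilon$. For $S\subseteq V^-$ and integers $t\ge0$ put
\[
F(S)=\sum_{\{i,j\}\subseteq S}Y_{ij},\quad
L(S)=\max_{v\in V^-}\Big|\sum_{j\in S\setminus\{v\}}Y_{vj}\Big|,\quad
U_t(S)=\sum_{u=1}^t\big(L(S)+bu\big).
\]
Let $\rung_S(z)$ be the least $t\ge0$ with $|z-F(S)|\le U_t(S)$. The mechanism \Ladder, an instance of~\cite{Zhang15}, outputs a real number $z$ with density proportional to $\exp(-\epsilon\,\rung_S(z)/6)$.

\begin{lemma}\label{lem:ladder}
For every such $Y$, \Ladder\ runs in polynomial time and is $\epsilon/3$-DP under adding or removing a member of $S$. With probability at least $1-\beta/4$ its output is within $t_0(L(S)+bt_0)$ of $F(S)$, where $t_0=1+(12/\epsilon)\ln(8/\beta)$.
\end{lemma}

\subsection{\Rel: The Complete Protocol}

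\begin{enumerate}
\item[i.] The parties run \Refined\ or \Fast. Party $\alpha_1$ replaces any negative $\underline c_{ij}$ by zero.
\item[ii.] For each $i<j$ in $V^-$, the owner of $i$ sends $\alpha_1$ the bit $1-A_{ij}$ by a fresh randomised response with budget $\epsilon/3$. Let $Z_{ij}$ be the unbiased estimate.
\item[iii.] Party $\alpha_1$ runs \Ladder\ on $S=N_a$ with $Y_{ij}=Z_{ij}/(1+\underline c_{ij})$, and broadcasts the result as $\pEBC$.
\end{enumerate}
Missing or malformed messages are read as zeros. Although $\alpha_1$ collects the messages, nobody needs to trust it.

\begin{theorem}\label{thm:privacy}
In \Rel\ the messages of each party are $\epsilon$-DP however the others behave. When all parties follow the protocol, the entire transcript, including $\pEBC$, is $\epsilon$-DP.
\end{theorem}

\paragraph{Communication complexity.}
The messages of Steps i and ii are sent together, so there are two rounds. In total $O(kn^2)$ numbers are sent, as in~\cite{RRT20}.

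\section{Utility Bound}

Our main theorem accounts for every source of noise in the protocol.

\begin{theorem}\label{thm:utility}
There is an absolute constant $C$ such that on every graph, with probability at least $1-\beta$, the output of \Rel\ satisfies
\[
\EBC-\tau\ \le\ \pEBC\ \le\ \EBC_s+\tau\ \le\ (1+s)\EBC+\tau,
\]
where $s$ is given by~\eqref{eq:s} and
\[
\tau=\frac{C\ln(1/\beta)}{\epsilon}\Big(d+\frac{\ell}{\epsilon^2}\Big).
\]
With \Fast\ the protocol runs in polynomial time.
\end{theorem}

\begin{remark}
Since $\EBC_s\le\binom d2$, both variants have error at most $\binom d2+\tau$ on every graph, whereas~\eqref{eq:old} is $d^2/2+\Omega(n^2/\epsilon^2)$. Often the error is far smaller. If the ego network induces a graph of bounded degree, only $O(d)$ of its pairs have $c_{ij}>0$, so the error is $O(\tau)$. For such an ego network spanning half the nodes, and fixed $\epsilon$ and $\beta$, the relative error is $O(1/n)$. In this setting~\cite{RRT20} derive relative error $3$. Large path counts are also handled well: if every non-adjacent pair has $c_{ij}=0$ or $c_{ij}\ge s/\zeta^2$, where $0<\zeta<1$, then $\EBC_s\le\EBC/(1-\zeta)$.
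\end{remark}

Unless the ego network is nearly a clique, the additive term can be absorbed.

\begin{corollary}\label{cor:mult}
There is a two-round protocol with the privacy guarantees of Theorem~\ref{thm:privacy} and the following accuracy. If $d\ge2$ and a fraction $\gamma>0$ of the pairs in $N_a$ are non-adjacent, then with probability at least $1-\beta$ its output lies between $\EBC$ and $O\big((k\ell^{17}+\ell^2/\gamma)/\epsilon^3\big)\cdot\EBC$.
\end{corollary}

\section{Lower Bounds}

Both kinds of error in Theorem~\ref{thm:utility} are unavoidable, even for a curator who sees the whole graph. The argument is the usual one by group privacy.

\begin{theorem}\label{thm:lower}
Let $\beta\le1/8$, $h=\lfloor\epsilon^{-1}\ln(1/(2\beta))\rfloor$, $n\ge d+h+1$ and $K\ge1$. Suppose that whenever $d\le|N_a|\le d+h$, an $\epsilon$-DP mechanism returns a value in $[\EBC-\tau,\,K\cdot\EBC+\tau]$ with probability at least $1-\beta$. Then
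\[
\tau\ge\frac{hd}2\qquad\text{and}\qquad\tau\ge\frac12\Big(1-\frac K{h+1}\Big)\binom d2 .
\]
\end{theorem}

By the first inequality, for $d\ge\ell/\epsilon^2$ our additive term has the optimal order in $d$, $\epsilon$ and $\beta$, whatever factor is allowed. By the second, additive error $o(d^2)$ forces a factor $\Omega(\epsilon^{-1}\ln(1/\beta))$. As $h\ge1$, a purely additive bound such as~\eqref{eq:old} can never go below $\frac14\binom d2$.

\section{Conclusion and Future Work}

For a fixed number of providers and a fixed privacy budget, EBC can be published to within a polylogarithmic factor and an essentially optimal additive term, on every graph and with no trusted party. Two questions remain. The first is whether a polylogarithmic factor can be reached in polynomial time. The second is where the best factor lies between $\Omega(1/\epsilon)$ and $O(k\epsilon^{-3}\log^{17}n)$, and in particular whether it must grow with $k$ or $n$.

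\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:relax}}
The first inequality holds term by term. For the second we need $1+c\le(1+s)(1+(c-\sqrt{sc})_+)$. This is clear for $c\le s$. For $c\ge s$ it rearranges to $(1+s)/\sqrt s\le(1+c)/\sqrt c$, which holds because $(1+t)/\sqrt t$ increases on $[1,\infty)$. \qed

\section{Proof of Lemma~\ref{lem:capped}}
We use induction on $w$. The case $w=0$ holds with $C_0=1$, so let $w\ge1$.

\paragraph{Parameters.}
We have $T\le\min\{m,2\lambda\}$ and $\Lambda'\ge\lambda$. Moreover
\[
64T^2\Lambda'/\rho=768\,C_{w-1}\,\lambda T^2(2\lambda)^{\kappa_{w-1}}(4T/\epsilon)^w=O_w(\lambda^{\kappa_w}\epsilon^{-w}).
\]
So we can choose $C_w$ such that
\begin{equation}\label{eq:Lambda}
\Lambda\ge64T^2\Lambda'/\rho .
\end{equation}
A discarded query that obeys its cap has error at most $M_q\le\sqrt{\Lambda M_q}$. Every remaining query has $\rho M_q\ge64\lambda$.

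The recursive call has at most $2p$ queries and failure probability $1/2$, and $\ln(64mp)\le2\lambda$. Hence, whenever its caps hold, with probability at least $1/2$ it achieves
\begin{equation}\label{eq:inner}
|\hat q^\pm-q^\pm(x)|\le\sqrt{2\Lambda'\rho M_q}\qquad\text{for all }q.
\end{equation}

\paragraph{Privacy.}
Fix $z^t$. The choices of $R$ and $(D,g)$ do not depend on $x$, so $\nu_x$ is a fixed finite mixture of $\eta$-DP mechanisms with finite range. Thus $\nu_x(z)$ changes by a factor at most $e^\eta$ between neighbouring tables. The score $\dist_{t+1}(x,z)$ is either constant in $x$ or the distance from $x$ to a set that does not depend on $x$, so it changes by at most one. The weights in~\eqref{eq:tilt} therefore change by a factor at most $e^{2\eta}$, and a round is $4\eta$-DP. The $T$ rounds together are $\epsilon$-DP and have finite range.

\paragraph{One round.}
Let $x$ be feasible. We claim that if $\dist_t(x,z^t)\le r_t$, then $\dist_{t+1}(x,z^{t+1})\le r_{t+1}$ with probability at least $1-\beta/T$.

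Fix a feasible $y$ with $|q(y)-z^t_q|\le t\delta_q$ for all $q$, differing from $x$ on a set $X$ of at most $r_t$ cells. Let $H_q$ be the set of rows $v$ for which $S(q,v)$ meets $X$, and put
\[
\mu_q^+=\sum_{v\in H_q}q_v(x),\qquad \mu_q^-=\sum_{v\in H_q}q_v(y).
\]
Then $q(x)-q(y)=\mu_q^+-\mu_q^-$. Since both tables are feasible, $\mu_q^\pm\le M_q$.

Given $R$, define the \emph{correct patch} by letting $D$ consist of the cells of $X$ that lie in rows of $R$, and $g=x|_D$. For $v\in R$, the set $S(q,v)$ meets $D$ exactly when $v\in H_q$. Also $x[g]=x$, and $x[1-g]$ agrees with $y$ on every row of $R$. So for the correct patch
\[
q^+(x)=\sum_{v\in H_q\cap R}q_v(x),\qquad q^-(x)=\sum_{v\in H_q\cap R}q_v(y).
\]
As functions of $R$, these are binomial with parameters $\mu_q^\pm$ and $\rho$. Since $\sqrt{3\lambda\rho M_q}\le\rho M_q$, Bernstein's inequality shows that each of the bounds
\begin{equation}\label{eq:sample}
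|q^\pm(x)-\rho\mu_q^\pm|\le\sqrt{3\lambda\rho M_q}
\end{equation}
fails with probability at most $2e^{-\lambda}$. They all hold except with probability $4pe^{-\lambda}\le1/4$, and they imply the caps $q^\pm(x)\le2\rho M_q$. By Markov's inequality, $|D|\le4\rho r_t$ except with probability $1/4$. Call $R$ \emph{good} if both events occur, which has probability at least $1/2$.

There are at most $(2m+1)^{4\rho r_t}\le e^{4\lambda\rho r_t}$ patches. So with probability at least $\frac14e^{-4\lambda\rho r_t}$ the experiment draws a good $R$, draws the correct patch, and achieves~\eqref{eq:inner}. In that case the identity
\[
z_q-q(x)=\big(z_q^t-q(y)\big)+\big(\hat q^+/\rho-\mu_q^+\big)-\big(\hat q^-/\rho-\mu_q^-\big),
\]
together with~\eqref{eq:inner}, \eqref{eq:sample} and $\lambda\le\Lambda'$, gives
\[
|z_q-q(x)|\le t\delta_q+2(\sqrt2+\sqrt3)\sqrt{\Lambda'M_q/\rho}\le(t+1)\delta_q .
\]
As $x$ is feasible, $\dist_{t+1}(x,z)=0$. The weights in~\eqref{eq:tilt} therefore sum to at least $\frac14e^{-4\lambda\rho r_t}$.

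Since $\nu_x$ has total mass one and $r_{t+1}\ge r_t/2$, the vectors with $\dist_{t+1}(x,z)>r_{t+1}$ have total weight at most $e^{-\eta r_t/2}=e^{-6\lambda\rho r_t}$. Using $\rho r_t\ge1$, the probability of drawing one of them is at most $4e^{-2\lambda}\le e^{-\lambda}\le\beta/T$. This proves the claim.

\paragraph{All rounds.}
Initially $\dist_0(x,z^0)\le m\le r_0$. By the claim, with probability at least $1-\beta$ we reach $\dist_T(x,z^T)\le r_T=1/\rho$. A query changes by at most one per cell, so
\[
|z_q^T-q(x)|\le T\delta_q+1/\rho\le8T\sqrt{\Lambda'M_q/\rho}\le\sqrt{\Lambda M_q},
\]
where we used $\rho M_q\ge1$ and~\eqref{eq:Lambda}. \qed

\section{Proof of Proposition~\ref{prop:release}}
Run $\Capped_w$ a total of $J=\lceil\log_2\log_2(2m)\rceil+1$ times, each with budget $\epsilon/J$ and failure probability $\beta/J$. The parameter $\Lambda\ge1$ of these runs is $O(\epsilon^{-w}\ln^{\kappa_w+1}(16mp/\beta))$, because $J^w=O_w(\ln(2m))$. Start with all caps equal to $m$. After each run but the last, replace $M_q$ by $(z_q+\sqrt{\Lambda M_q})_+$. After the last, output $(z_q-\sqrt{\Lambda M_q})_+$. This is $\epsilon$-DP by composition.

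The initial caps are valid. If a run with valid caps is accurate, each new cap lies in $[q(x),\,q(x)+2\sqrt{\Lambda M_q}]$ and is again valid. So all runs are accurate with probability at least $1-\beta$, and we assume this.

Fix $q$, and put $B=\max\{q(x),\Lambda\}$ and $\phi=\max\{1,M_q/(9B)\}$. The new cap is at most $B+6B\sqrt\phi\le9B\sqrt\phi$, so an update replaces $\phi$ by at most $\sqrt\phi$. Initially $\phi\le m$. In the last run, therefore, $\phi\le2$ and $M_q\le18B$. The output is then non-negative, at most $q(x)$, and at least $q(x)-\sqrt{72\Lambda B}$. If $q(x)\ge\Lambda$, it is a $72\Lambda$-underestimate. If $q(x)<\Lambda$, the same holds because $(q(x)-\sqrt{72\Lambda q(x)})_+=0$. Take $s_0=72\Lambda$. \qed

\section{Proof of Lemma~\ref{lem:counts}}
\paragraph{\Refined.}
An edge occupies at most two cells, each protected with budget $\epsilon/6$, which gives privacy. Every table has $m,p\le n^2$, and $k\le n$. So with probability at least $1-\beta/4$ all parties return $s_0$-underestimates for a common $s_0=O(\ell^{17}/\epsilon^3)$. Their sum is non-negative and at most $c_{ij}$. By the Cauchy--Schwarz inequality it is at least
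\[
c_{ij}-\sum_\alpha\sqrt{s_0c_{ij}^\alpha}\ \ge\ c_{ij}-\sqrt{ks_0c_{ij}} .
\]

\paragraph{\Fast.}
An edge not incident to $a$ enters only two randomised responses. An edge incident to $a$ changes $d$ by one and, given $\bar d$, replaces at most one record of the database. In either case it costs $2\cdot\epsilon/6$. The bound $|f_{ij}|\le49/\epsilon^2$ holds whatever bits $\alpha_1$ receives.

Each of the following fails with probability at most $\beta/12$. First, $d\le\bar d\le d+1+(12/\epsilon)\ln(12/\beta)$, by the Laplace tail bound. Second, $\sum_{v\in N_a}f_{ij}(v)$ is within $O(\epsilon^{-2}\sqrt{d\ell})$ of $c_{ij}$ for all pairs. This is Hoeffding's inequality, as the terms are independent and their sum has mean $c_{ij}$. Third, every $\hat c_{ij}$ is within $O(\epsilon^{-5/2}\ell\sqrt{\bar d})$ of the sum of $f_{ij}$ over the database, by Lemma~\ref{lem:zou}.

When all three hold, the database is $N_a$ with padding that contributes zero, so $|\hat c_{ij}-c_{ij}|\le\sigma$. Hence $(c_{ij}-s)_+\le\underline c_{ij}\le c_{ij}$ for any $s\ge2\sigma$, and the value in~\eqref{eq:s} qualifies. Finally $(c-s)_+\ge(c-\sqrt{sc})_+$ for all $c\ge0$. \qed

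\section{Proof of Lemma~\ref{lem:ladder}}
Let $S$ and $S'$ differ in one node. Then $|F(S)-F(S')|\le L(S')$ and $L(S)\le L(S')+b$. The latter gives $U_{t+1}(S')\ge L(S')+U_t(S)$. Hence $\rung_{S'}(z)\le\rung_S(z)+1$, and likewise with the sets exchanged. The weights change by a factor at most $e^{\epsilon/6}$, which gives privacy.

The points on rung $t\ge1$ form two intervals of total length $2(L(S)+bt)$. So we can sample by drawing $t$ with probability proportional to $(L(S)+bt)\theta^t$, where $\theta=e^{-\epsilon/6}$, and then a uniform point on that rung. The law of $t$ is a mixture of the laws of $1+G_1$ and $1+G_1+G_2$, for independent geometric variables with $\Pr(G_i\ge j)=\theta^j$. Each $G_i$ exceeds $(6/\epsilon)\ln(8/\beta)$ with probability at most $\beta/8$. Otherwise $t\le t_0$, and the error is at most $U_t(S)\le t_0(L(S)+bt_0)$. \qed

\section{Proof of Theorem~\ref{thm:privacy}}
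Step i costs an edge at most $\epsilon/3$ by Lemma~\ref{lem:counts}, whose privacy argument holds for arbitrary received messages. Step ii uses an edge at most once, at cost $\epsilon/3$. Whatever $\alpha_1$ receives, $|Y_{ij}|\le1+3/\epsilon\le b$. So, given the results of the earlier steps, Step iii costs at most $\epsilon/3$ by Lemma~\ref{lem:ladder}. Composition, applied to the releases of one party or of all parties, gives both statements. \qed

\section{Proof of Theorem~\ref{thm:utility}}
With probability at least $1-\beta/4$ every $\underline c_{ij}$ is an $s$-underestimate. Condition on such values. The $Y_{ij}$ with $i<j$ are then independent, lie in $[-b,b]$, and have means $(1-A_{ij})/(1+\underline c_{ij})\in[0,1]$. In particular
\[
\EBC\le\mathbb E\,F(N_a)\le\EBC_s .
\]
By Hoeffding's inequality, with probability at least $1-\beta/4$,
\[
|F(N_a)-\mathbb E\,F(N_a)|\le bd\sqrt{\ln(8/\beta)} .
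\]
By the same inequality and a union bound over $v\in V^-$, with probability at least $1-\beta/4$,
\[
L(N_a)\le d+b\sqrt{2d\ln(8n/\beta)}\le2d+b^2\ln(8n/\beta).
\]
By Lemma~\ref{lem:ladder}, $|\pEBC-F(N_a)|\le t_0(L(N_a)+bt_0)$ with probability at least $1-\beta/4$. Since $b=4/\epsilon$ and $t_0=O(\epsilon^{-1}\ln(1/\beta))$, these bounds give $|\pEBC-\mathbb E\,F(N_a)|\le\tau$. The last inequality of the theorem is Lemma~\ref{lem:relax}. The running time follows from Lemmas~\ref{lem:zou} and~\ref{lem:ladder}. \qed

\section{Proof of Corollary~\ref{cor:mult}}
Run \Rel\ with \Refined\ and parameters $\epsilon/2$ and $\beta/2$, and write $\tau(d)$ for its additive term. Party $\alpha_1$ also draws $\hat d=d+\Lap(2/\epsilon)+(2/\epsilon)\ln(2/\beta)$, at cost $\epsilon/2$, and publishes $\pEBC+\tau(\hat d)$. With probability at least $1-\beta$, Theorem~\ref{thm:utility} applies and $d\le\hat d\le d+(4/\epsilon)\ln(2/\beta)$. The output then lies between $\EBC$ and $(1+s)\EBC+2\tau(\hat d)$, where $\tau(\hat d)=O(d\ell^2/\epsilon^3)$. Pairs in $N_a$ have $1+c_{ij}\le d-1$, so $\EBC\ge\gamma d/2$, and the claim follows. \qed

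\section{Proof of Theorem~\ref{thm:lower}}
Take two graphs covered by the hypothesis that differ in $h$ edges. Their guaranteed intervals must intersect, since otherwise group privacy gives $1-\beta\le e^{\epsilon h}\beta\le1/2$.

First let $N_a$ be a clique on $d$ nodes, with all nodes outside $N_a\cup\{a\}$ isolated, so that $\EBC=0$. Joining $h$ isolated nodes to $a$ gives $\EBC\ge hd$. Hence $hd-\tau\le\tau$.

Next let $N_a$ be an independent set of $d$ nodes, and let $h$ further nodes be adjacent to each other and to all of $N_a$, but not to $a$. Then $\EBC=\binom d2$. Joining these $h$ nodes to $a$ gives $\EBC=\binom d2/(h+1)$. Hence $\binom d2-\tau\le K\binom d2/(h+1)+\tau$. \qed

\end{document}
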